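# UNIVERSAL DIFFERENCE QUOTIENTS FOR THE MAXWELL VARIATIONAL INEQUALITY OF BEAN'S MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which maps occur as limits of the difference quotients of the solution operator of a variational inequality with an unbounded skew-adjoint operator. We treat the time-discrete three-dimensional Bean model with the componentwise critical-state law and a constant critical current. We construct one strictly complementary control, which is smooth and compactly supported if the permittivity is smooth, and determine all subsequential limits at this control. For the electric field, they are exactly the sums of a fixed orthogonal projection and an arbitrary origin-preserving proximal map of a fixed infinite-dimensional subspace of $H_0(\operatorname{curl})$. In particular, the solution operator is not even weakly directionally differentiable in an open dense set of directions. The proof places a sequence of electrical circuits at a single conical point. Finally, we show that the strong stationarity system known from the bounded case can hold at this control although a descent direction exists.

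**Key words.** variational inequality of the second kind, Maxwell variational inequality, Bean's model, directional differentiability, proximal map, strong stationarity

## 1. Introduction

Sharp optimality conditions for the control of variational inequalities (VIs) are usually derived from a directional derivative of the solution operator. For obstacle problems, this derivative goes back to Mignot [15]. For $H_0^1$-elliptic VIs of the second kind, it was obtained under structural assumptions by De los Reyes and Meyer [10] and by Christof and Meyer [7]. The general criterion is second-order epi-differentiability of the non-smooth term [9, 12]. Negative results include non-differentiable metric projections onto specially constructed convex sets [14, 20], the non-polyhedricity of pointwise bounds in dual spaces [8], and sweeping processes on obtuse polyhedra [4].

Betz and Yousept [3] studied the inclusion $u-By\in\partial\varphi(y)$ in $L^2$, where $\varphi$ is a weighted $L^1$-norm. For bounded coercive $B$, they proved directional differentiability at every control, and their derivative is linear under strict complementarity. For $B=\nu+A$ with $A$ unbounded and skew-adjoint, they left differentiability undecided and used the Yosida approximation instead. Their application is the time-discrete Bean model

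$$
\begin{cases}
\epsilon e-\operatorname{curl}h+j=f,\qquad \mu h+\operatorname{curl}e=g &\text{in }\Omega,\\
e\times n=0&\text{on }\partial\Omega,\\
j_ie_i=j_c|e_i|,\qquad |j_i|\le j_c&\text{a.e. in }\Omega,\ i=1,2,3,
\end{cases}\tag{1.1}
$$

with solution operator $\mathcal S:u=(f,g)\mapsto(e,h)$.

Since $\mathcal S$ is Lipschitz continuous, its difference quotients always have weak limits along subsequences. The question of this paper is: *which maps can these limits be?* The nonlinearity in (1.1) is local and piecewise linear, so one might expect a short list of linearized Maxwell problems.

Our first goal is to show that there is no such list. For constant $j_c>0$, we construct a smooth, strictly complementary pair $(\bar e,\bar j)$ and mutually orthogonal closed subspaces $V_{\min},W\subset H_0(\operatorname{curl})$ with $\dim W=\infty$. At the corresponding control, and after a fixed linear parametrization of the directions, the limits of the difference quotients of the electric field are exactly the maps

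$$
P_{V_{\min}}+\operatorname{prox}_\psi\circ P_W,\qquad \psi:W\to[0,\infty]\text{ convex and lower semicontinuous},\quad\psi(0)=0 \tag{1.2}
$$

(Theorem 4.4). Thus every symmetric coercive VI of the first or second kind on a separable Hilbert space, normalized so that zero data give the zero solution, occurs in the local behaviour of (1.1) at one control. We are not aware of an earlier counterexample to directional differentiability for (1.1), nor of a universality result of this kind for the solution operator of a VI.

Our second goal is to draw the consequences for optimal control. We determine the accumulation points in each direction, and we show that the strong stationarity system of [3] does not exclude descent directions in the unbounded case.

The construction combines several known ideas. Linear programs can be solved by networks of diodes, sources and ideal transformers (Dennis [11]). Networks were used by Camar-Eddine and Seppecher [5] to determine the closure of the set of elasticity functionals. Milton and Seppecher [16] gave a formal analogue for linear Maxwell equations with extreme material parameters. Conical points can carry additional boundary conditions (Cheeger [6]). Nesting a dense family of configurations at one point is the idea behind O'Neil's measure with all possible tangent measures [18]. In our setting, the coefficients and the nonlinearity are fixed, so every circuit element has to be produced by the control alone.

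**1.1. Preliminaries.** We work under the following hypotheses.

**Assumption 1.1.** The set $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. The coefficients $\epsilon,\mu\in L^\infty(\Omega;\mathbb R^{3\times3}_{sym})$ are uniformly positive definite, and $j_c>0$ is a constant.

We write $B_r=\{|x|<r\}$ and $A(r,s)=\{r<|x|<s\}$. After a translation, $\overline{B_{\rho_0}}\subset\Omega$ for some $\rho_0\in(0,1]$. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,5/4]$ and $0$ on $[7/4,\infty)$, and set $\chi_r(x)=\chi(|x|/r)$.

Inequalities between vectors are componentwise. We put $\mathbf 1=(1,1,1)$, $\mathbf n=(0,0,1)$ and $x=(x',x_3)$. The $L^2$ scalar product is $(\cdot,\cdot)_2$, and $\|\cdot\|_{\operatorname{curl},D}$ is the norm of $H(\operatorname{curl};D)$. Orthogonal projections are denoted by $P$ with a subscript. On a Hilbert space, $\operatorname{prox}_\psi(z)$ is the minimizer of $\psi+\frac12\|\cdot-z\|^2$.

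We use three standard facts.

- **(F1)** A self-map of a Hilbert space is the proximal map of a proper, convex, lower semicontinuous function if and only if it is nonexpansive and cyclically monotone [17, 19]. Such a map $T$ satisfies $\|Tz-Tz'\|^2\le(Tz-Tz',z-z')$.
- **(F2)** Let proper, convex, lower semicontinuous functions $\psi_m$ converge to such a function $\psi$, either increasingly or uniformly on bounded sets. Then $\operatorname{prox}_{\psi_m}\to\operatorname{prox}_\psi$ pointwise in norm [2, Chapter 3].
- **(F3)** On a bounded Lipschitz domain $D$ in $\mathbb R^2$ or $\mathbb R^3$, every function in $C_c^\infty(D)$ with integral zero is the divergence of a smooth field with compact support in $D$ [13, Section III.3].

## 2. Tangent maps

We equip $V=H_0(\operatorname{curl})$ with the scalar product

$$(v,w)_V=(\epsilon v,w)_2+(\mu^{-1}\operatorname{curl}v,\operatorname{curl}w)_2$$

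and denote its Riesz map by $\mathcal R:V^*\to V$. Fields in $L^2$ are regarded as elements of $V^*$. For $u=(f,g)\in L^2(\Omega;\mathbb R^6)$, define $Lu\in V$ by

$$(Lu,w)_V=(f,w)_2+(\mu^{-1}g,\operatorname{curl}w)_2\qquad\forall w\in V.$$

The operator $L$ is onto, since $L(\epsilon v,\operatorname{curl}v)=v$.

Let $\varphi(v)=j_c\int_\Omega\sum_i|v_i|\,dx$. The last line of (1.1) means $j\in\partial\varphi(e)$ in $L^2$, and (1.1) is uniquely solvable [3, Lemma 2.2 and Proposition 3.3]. Eliminating $h$ gives $e+\mathcal Rj=Lu$. Hence $e=\operatorname{prox}_\varphi(Lu)$ in $V$.

Fix a control $\bar u$ with electric field $\bar e$ and current $\bar j$, and set

$$D_t(z)=\frac{\operatorname{prox}_\varphi(L\bar u+tz)-\bar e}{t},\qquad z\in V,\ t>0 .$$

Each $D_t$ is nonexpansive and cyclically monotone, and $D_t(0)=0$. For a direction $\dot u=(\dot f,\dot g)$, we have

$$\frac{\mathcal S(\bar u+t\dot u)-\mathcal S(\bar u)}t=\Big(D_t(L\dot u),\ \mu^{-1}\big(\dot g-\operatorname{curl}D_t(L\dot u)\big)\Big).\tag{2.1}$$

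Thus weak or strong convergence of (2.1) in $L^2$ is equivalent to the same convergence of $D_t(L\dot u)$ in $V$.

**Definition 2.1.** A map $T:V\to V$ is a *tangent map* at $\bar u$ if there are $t_k\searrow0$ such that $D_{t_k}(z)\to T(z)$ for all $z\in V$. It is a *weak tangent map* if this holds with weak convergence.

The space $V$ is separable and the maps $D_t$ are nonexpansive. Diagonal arguments therefore give two properties. Every null sequence has a subsequence that generates a weak tangent map. Moreover, a pointwise norm limit of a sequence of tangent maps is again a tangent map.

**Definition 2.2.** A pair of fields $(e,q)$ is *complementary* if $e\ge0$, $q\ge0$ and $e_iq_i=0$ for $i=1,2,3$.

If $e\in V$, the pair $(e,q)$ is complementary and $q\le2j_c\mathbf 1$, then $j_c\mathbf 1-q\in\partial\varphi(e)$. Consequently,

$$\operatorname{prox}_\varphi\big(e+\mathcal R(j_c\mathbf 1-q)\big)=e.\tag{2.2}$$

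Given disjoint open sets $\Omega_+,\Omega_0\subset\Omega$, we define

$$V_{\min}=\overline{C_c^\infty(\Omega_+;\mathbb R^3)}^{\,V},\qquad V_{\max}=\{v\in V: v=0\text{ a.e. in }\Omega_0\},\qquad W=V_{\max}\cap V_{\min}^\perp.\tag{2.3}$$

Note that $V_{\max}^\perp$ is the closure of $\mathcal R\,C_c^\infty(\Omega_0;\mathbb R^3)$.

**Lemma 2.3.** *Let $\bar e$ and $\bar j$ be continuous, with $\bar e_i>0$ in $\Omega_+$ and $|\bar j_i|<j_c$ in $\Omega_0$ for all $i$. Then every weak tangent map has the form (1.2).*

*Proof.* A weak tangent map $T$ is nonexpansive and cyclically monotone, so it is a proximal map by (F1). Let $w\in C_c^\infty(\Omega_+)$ and $J\in C_c^\infty(\Omega_0)$. For small $t$, we have $\bar j\in\partial\varphi(\bar e+tw)$ and $\bar j+tJ\in\partial\varphi(\bar e)$. Hence $T(w)=w$ and $T(\mathcal RJ)=0$. By density, $T$ is the identity on $V_{\min}$ and vanishes on $V_{\max}^\perp$.

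For $z_1\in V_{\max}^\perp$, monotonicity gives $(Tz,z-z_1)_V\ge0$. Since $z_1$ ranges over a subspace, $Tz\in V_{\max}$. It follows that

$$\|T(z+z_1)-Tz\|_V^2\le(T(z+z_1)-Tz,z_1)_V=0 .$$

The map $\mathrm{Id}-T$ also satisfies the inequality in (F1), and it vanishes on $V_{\min}$. By the same argument, it takes values in $V_{\min}^\perp$ and is invariant under translations by $V_{\min}$.

Therefore $T(W)\subset W$ and $T=P_{V_{\min}}+T\circ P_W$. By (F1), $T|_W=\operatorname{prox}_\psi$ for some $\psi$. Since $T(0)=0$, the origin minimizes $\psi$, and we may normalize $\psi(0)=0$. ∎

## 3. Circuits at a conical point

**3.1. Terminals.** Choose open circular cones $K_0,K_1,\dots$ with vertex $0$, and smooth $0$-homogeneous functions $\Theta_\beta:\mathbb R^3\setminus\{0\}\to[0,1]$, such that:

- $\Theta_\beta=1$ near $\overline{K_\beta}\setminus\{0\}$;
- the supports of the $\Theta_\beta$ in $\mathbb R^3\setminus\{0\}$ are pairwise disjoint and lie in the sector $\{x_1>|x|/2,\ x_2<-|x|/2\}$.

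Let $k_\beta\in C_c^\infty(K_\beta\cap S^2)$ have integral $1$. For $\beta\ge1$, solve $\Delta_{S^2}p_\beta=k_\beta-k_0$ and extend $p_\beta$ homogeneously of degree $0$. Set

$$H_\beta=\frac{x}{|x|}\times\nabla p_\beta,\qquad J_\beta=\operatorname{curl}H_\beta=(k_\beta-k_0)\Big(\frac x{|x|}\Big)\frac{x}{|x|^3}.$$

Thus $J_\beta$ is a unit current that flows inward in $K_0$ and outward in $K_\beta$. The fields $\nabla\Theta_\beta$ and $H_\beta$ are homogeneous of degree $-1$, so they belong to $L^2_{loc}(\mathbb R^3)$. The identity $\operatorname{curl}H_\beta=J_\beta$ holds in distributions on all of $\mathbb R^3$.

If $\phi\in H^1(A(r,2r))$ equals a constant $c_\beta$ on $K_\beta$ and a constant $c_0$ on $K_0$, integration by parts gives

$$-(\nabla\chi_r\times H_\beta,\nabla\phi)_2=-\int\phi\,\nabla\chi_r\cdot J_\beta\,dx=c_\beta-c_0.\tag{3.1}$$

We put $K^n=K_0\cup\dots\cup K_n$. For $\xi\in\mathbb R^n$, we write $\Theta[\xi]=\sum_{\beta=1}^n\xi_\beta\Theta_\beta$, and we define $H[\xi]$ and $J[\xi]$ in the same way.

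**3.2. Synthesis of polyhedral functions.** Let $\mathcal P_n$ be the countable set of functions

$$\pi(\xi)=\frac1d\max_{0\le p\le m}(a_p\cdot\xi-b_p),\qquad d\in\mathbb N,\ a_p\in\mathbb Z^n,\ b_p\in\mathbb N_0,\ a_0=0,\ b_0=0.$$

We regard $\mathcal P_n$ as a subset of $\mathcal P_{n+1}$ by ignoring the last variable.

**Lemma 3.1.** *Let $\pi\in\mathcal P_n$. There are integer matrices $P$ and $N$ with rows $\alpha=0,\dots,M$, and vectors $b,c\ge0$, such that:*

1. *every row of $P$ is zero or plus or minus a coordinate vector;*
2. *row $0$ of $P$ is zero, $b_0=0$, and $c_\alpha=0$ for $\alpha\ne0$;*
3. *for each $\xi\in\mathbb R^n$ and $\lambda\in\partial\pi(\xi)$, there are vectors $\zeta$ and $I$, bounded for bounded $\xi$, such that $U=P\xi+N\zeta$ satisfies*

$$U+b\ge0,\quad I+c\ge0,\quad(U+b)\cdot(I+c)=0,\quad N^TI=0,\quad P^TI=-\lambda.\tag{3.2}$$

*Proof.* Let $\zeta=(\zeta_0,\dots,\zeta_n)$. We use the rows

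$$U_p=\zeta_0-a_p\cdot(\zeta_1,\dots,\zeta_n)\quad(0\le p\le m),\qquad U_{\beta,\pm}=\pm(\xi_\beta-\zeta_\beta)\quad(1\le\beta\le n).$$

Take the given numbers $b_p$, together with $b_{\beta,\pm}=0$ and $c_0=1/d$. Write $\lambda=d^{-1}\sum_p\theta_pa_p$ with convex weights $\theta_p$ supported on the indices that are active at $\xi$. Then (3.2) holds with

$$\zeta_0=d\,\pi(\xi),\qquad\zeta_\beta=\xi_\beta,\qquad I_p=\theta_p/d-c_p,\qquad I_{\beta,\pm}=\max(\mp\lambda_\beta,0).\qquad∎$$

The next result realizes (3.2) by fields with arbitrarily small energy. In its statement, $Z$ is the conductor, and the starred objects describe the diodes.

**Proposition 3.2.** *Let $\pi\in\mathcal P_n$ and $\delta>0$. There exist a radius $\rho\in(0,\delta)$, an open set $Z\subset\mathbb R^3\setminus\{0\}$, closed sets $X,Y\subset\mathbb R^3\setminus\overline{B_\rho}$, compact sets $X_*,Y_*\subset A(\rho,\delta)$, functions $\sigma_1,\dots,\sigma_n\in C_c^\infty(A(\rho,\delta))$ and smooth fields $e_*,q_*\ge0$ with the following properties.*

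*(i) $Z$ contains $K^n$ and coincides with it outside a compact subset of $A(\rho,\delta)$. Away from $0$, it has a smooth boundary and lies on one side of it.*

*(ii) $\|\nabla\sigma_\beta\|_2\le\delta$, and $\nabla(\Theta_\beta+\sigma_\beta)$ vanishes near $\overline Z\setminus\{0\}$.*

*(iii) $X\cap\overline Z=X\cap Y_*=Y\cap X_*=\emptyset$ and $Y\subset Z$. Moreover, $\operatorname{supp}e_*\subset X_*\setminus\overline Z$ and $\operatorname{supp}q_*\subset Y_*\cap Z$.*

*(iv) For $|\xi|\le n$ and $\lambda\in\partial\pi(\xi)$, there are smooth fields $v',v_*,J',J_*$, supported in $X,X_*,Y,Y_*$ respectively and bounded uniformly in $(\xi,\lambda)$, such that $(e_*+v_*,\,q_*+J_*)$ is complementary. The sums $v=v'+v_*$ and $J=J'+J_*$ equal $\nabla\Theta[\xi]$ and $-J[\lambda]$ outside a compact subset of $B_\delta$, and*

$$\|v-\nabla\Theta[\xi]\|_{\operatorname{curl},\mathbb R^3}\le\delta,\qquad J+J[\lambda]=\operatorname{curl}H\ \text{ for some $H$ with }\|H\|_{L^2(\mathbb R^3)}\le\delta.\tag{3.3}$$

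*Proof.* We build the circuit at unit scale and shrink it at the end. Take $P,N,b,c$ from Lemma 3.1. In the first four steps, the electric fields depend linearly on $(\xi,\zeta)$, and the currents depend linearly on $I\in\ker N^T$. All auxiliary sets and cut-off functions are independent of these parameters.

*1. Step: Layout.* For large $R$, place pairwise disjoint translates of the cylinder $\{|x'|\le1,\ |x_3|\le4\}$ in $A(2,R)\cap\{x_1<0\}$. We use one *gap* for each row $\alpha$ and one *core* for each column $\nu$ of $N$. Inside a cylinder, coordinates are centred at its midpoint.

Choose pairwise disjoint, smooth, embedded, oriented compact curves $\Gamma_\alpha\subset A(2,R)$ as follows.

- $\Gamma_\alpha$ traverses gap $\alpha$ once, upward along the axis, and meets no other gap.
- It meets core $\nu$ in exactly $|N_{\alpha\nu}|$ vertical segments of full height in $\{|x'|<1/2\}$. They point upward if $N_{\alpha\nu}>0$ and downward if $N_{\alpha\nu}<0$.
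- If row $\alpha$ of $P$ is zero, then $\Gamma_\alpha$ is closed and avoids $\overline{K^n}$.
- If $P_{\alpha\beta}=1$, it runs from a point of $K_0$ to a point of $K_\beta$. If $P_{\alpha\beta}=-1$, it runs the other way. In both cases, it meets $\overline{K^n}$ only in an initial and a final subarc.

Such curves exist. Indeed, the complement of the cylinders and cones in $A(2,R)$ is connected, and it stays connected when finitely many smooth arcs are removed. Let $\Gamma=\bigcup_\alpha\Gamma_\alpha$.

*2. Step: Electric fields.* Fix $\gamma\in C_c^\infty(-1,1)$ with $\gamma\ge0$ and $\int\gamma=1$. Fix also a cut-off $\vartheta\ge0$ with compact support in the unit disc and $\vartheta=1$ for $|x'|\le1/2$. Let $E_\alpha$ and $\hat E_\nu$ be the copies of $\vartheta(x')\gamma(x_3)\mathbf n$ in gap $\alpha$ and in core $\nu$. With $U=P\xi+N\zeta$, set

$$F=\sum_\alpha U_\alpha E_\alpha-\sum_\nu\zeta_\nu\hat E_\nu .$$

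This field is curl-free near $\Gamma$. Its integral along $\Gamma_\alpha$ is $U_\alpha-(N\zeta)_\alpha=(P\xi)_\alpha$. For a closed curve this number is zero, and for an arc it is the increment of $\Theta[\xi]$ between the end points.

Hence $F$ has a primitive $\phi_\alpha$ in a thin tube around $\Gamma_\alpha$. For an arc, we normalize $\phi_\alpha$ to agree with $\Theta[\xi]$ near both terminal subarcs. We take the tubes pairwise disjoint, inside $A(2,R)$, and inside $\{|x'|<1/2\}$ within each cylinder. Choose cut-offs $\omega_\alpha$ supported in the tubes and equal to $1$ near $\Gamma_\alpha$, and put

$$\phi=\Theta[\xi]+\sum_\alpha\omega_\alpha(\phi_\alpha-\Theta[\xi]),\qquad v'=\nabla\phi-F,\qquad v_*=\sum_\alpha U_\alpha E_\alpha .$$

Then $v=v'+v_*=\nabla\phi+\sum_\nu\zeta_\nu\hat E_\nu$. The field $v'$ vanishes on a fixed open neighbourhood $O$ of $\Gamma\cup(\overline{K^n}\setminus\{0\})$. Within the cylinders, we may assume $O\subset\{|x'|<1/2\}$.

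*3. Step: Currents.* Mollify the unit line current along $\Gamma_\alpha$ with a nonnegative kernel of small radius, so that the support lies in $O\cap A(2,R)$. For a closed curve, this gives a divergence-free field $J^\alpha$.

For an arc, add $P_{\alpha\beta}(1-\chi_1)J_\beta$. The divergence of the sum has compact support in the two domains $K_0\cap A(1,R)$ and $K_\beta\cap A(1,R)$, and its integral over each of them is zero. By (F3), corrections supported in these domains give a smooth divergence-free field $J^\alpha$.

Set $J=\sum_\alpha I_\alpha J^\alpha$. The field $J-\operatorname{curl}((1-\chi_1)H[P^TI])$ is smooth, divergence-free and compactly supported. It is therefore the curl of its Biot–Savart field, which lies in $L^2(\mathbb R^3)$. Hence

$$J-J[P^TI]=\operatorname{curl}H,\qquad\|H\|_2\le C|I|.\tag{3.4}$$

In the part $|x_3|\le3$ of each cylinder, $J=\kappa(x')\mathbf n$ with $\kappa$ supported in $\{|x'|<1/2\}$. In gap $\alpha$, we have $\kappa=I_\alpha\kappa_0$ with a fixed $\kappa_0\ge0$. In core $\nu$, we have $\int\kappa\,dx'=(N^TI)_\nu=0$.

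Let $\eta\in C_c^\infty(-3,3)$ be nonnegative and equal to $1$ on $[-2,2]$. Let $Q_\alpha$ be the copy of $\eta(x_3)\kappa_0(x')\mathbf n$ in gap $\alpha$. Define

$$J_*=\sum_\alpha I_\alpha Q_\alpha,\qquad J'=J-J_*,\qquad e_*=\sum_\alpha b_\alpha E_\alpha,\qquad q_*=c_0Q_0 .$$

Then $J'$ vanishes near the supports of all $E_\alpha$. If (3.2) holds, the pair $(e_*+v_*,q_*+J_*)$ is complementary.

*4. Step: Transformers.* The curl of $v$ comes only from the fields $\hat E_\nu$. We make it small by pinching the wires in each core.

For $r\in(0,1/2)$, choose a smooth function $s:\mathbb R\to[r,1]$ with $|s'|\le2$, equal to $r$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Put $\Psi(x)=(x'/s(x_3),x_3)$. On $\{|x'|\le s(x_3)\}$, we have $|D\Psi|\le C/s$ and $\det D\Psi=s^{-2}$. Hence every field $w$ supported in the cylinder satisfies

$$\|D\Psi^T(w\circ\Psi)\|_2\le C\|w\|_2,\qquad C\text{ independent of }r.\tag{3.5}$$

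Since $\int\kappa=0$ in a core, (F3) gives $\kappa\mathbf n=\operatorname{curl}G$ with $G=(G_1(x'),G_2(x'),0)$ supported in $\{|x'|<1/2\}$. We choose $G$ linearly in $I$.

Points have zero capacity in the plane. We may therefore choose cut-offs $0\le\vartheta_r\le1$, compactly supported in the unit disc and equal to $1$ for $|x'|\le r$, such that

$$\|\nabla\vartheta_r\|_{L^2(\mathbb R^2)}\to0\qquad\text{as }r\searrow0.\tag{3.6}$$

In the part $|x_3|\le3$ of each core, extend $\phi$ and $G$ by zero in $x'$ and make the replacements

$$\phi\to\phi\circ\Psi,\qquad\hat E_\nu\to\vartheta_r(x')\gamma(x_3)\mathbf n,\qquad J\to\operatorname{curl}\big(D\Psi^T(G\circ\Psi)\big).$$

Nothing changes for $|x_3|\ge2$, so all fields remain smooth.

The new current equals $\det(D\Psi)\,D\Psi^{-1}(\kappa\mathbf n)\circ\Psi$. It is thus supported in $\Psi^{-1}(O)$. On this set, $\nabla(\phi\circ\Psi)=-\zeta_\nu\gamma(x_3)\mathbf n$, and $\vartheta_r=1$ wherever $\gamma\ne0$. So the new field $v'$ vanishes there.

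Formula (3.4) remains valid after adding $D\Psi^T(G\circ\Psi)-G$ to $H$ in each core. By (3.5), with constants independent of $r$,

$$\|v-\nabla\Theta[\xi]\|_2\le C(|\xi|+|\zeta|),\qquad\|H\|_2\le C|I|,\qquad\|\operatorname{curl}v\|_2\le C|\zeta|\,\|\nabla\vartheta_r\|_{L^2(\mathbb R^2)}.\tag{3.7}$$

Define $\sigma_\beta=\phi-\Theta_\beta$, where $\phi$ is taken with $\zeta=0$ and $\xi$ equal to the $\beta$-th coordinate vector. Then $\sigma_\beta\in C_c^\infty(A(2,R))$, and $\|\nabla\sigma_\beta\|_2$ is bounded independently of $r$.

*5. Step: Disconnecting the vertex.* So far, $\phi=\Theta[\xi]$ in $B_1$. Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $(-\infty,1/8]$ and $\theta=1$ on $[1/4,\infty)$. Write $\xi_\beta^\pm=\max(\pm\xi_\beta,0)$. In $B_1$, replace $\phi$ by

$$\sum_\beta\Theta_\beta(x)\,\big(\xi_\beta^+\theta(x_1)-\xi_\beta^-\theta(-x_2)\big).$$

By the choice of the sector, this function equals $\Theta[\xi]$ for $|x|\ge1/2$. It vanishes for $|x|\le1/8$. In $B_1$, we split its gradient into

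$$v'=\sum_\beta\big(\xi_\beta^+\theta(x_1)-\xi_\beta^-\theta(-x_2)\big)\nabla\Theta_\beta,\qquad v_*=\sum_\beta\Theta_\beta\,\big(\xi_\beta^+\theta'(x_1),\ \xi_\beta^-\theta'(-x_2),\ 0\big).$$

The first field vanishes near the cones, and the second is nonnegative. Since $J$ and $q_*$ vanish in $B_1$, complementarity is preserved. So is (3.7).

*6. Step: The conductor.* Let $X$ and $Y$ be the closures of the unions of the supports of all fields $v'$ and $J'$, respectively. Set

$$X_*=\{1/8\le|x|\le1/2\}\cup\bigcup_\alpha\operatorname{supp}E_\alpha,\qquad Y_*=\bigcup_\alpha\operatorname{supp}Q_\alpha .$$

By the previous steps, $X$ is disjoint from $\overline{K^n}\cup Y\cup Y_*$, and $Y\cap X_*=\emptyset$. Hence the closed set

$$S=X\cup\bigcup_{\alpha\ne0}\operatorname{supp}E_\alpha$$

is disjoint from $\overline{K^n}$ and from the compact set $(Y\setminus K^n)\cup\operatorname{supp}Q_0$. Choose a nonnegative $\omega\in C_c^\infty(A(1,R)\setminus S)$ that is positive on this compact set.

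Write $K^n=\{\Xi>0\}$, where $\Xi$ is smooth and $0$-homogeneous and has $0$ as a regular value. Put $Z=\{\Xi+m\omega>0\}$. By Sard's theorem, we can take $m$ arbitrarily large with $-m$ a regular value of $\Xi/\omega$ on $\{\omega>0\}$. Then $0$ is a regular value of $\Xi+m\omega$. For large $m$, we have $Z\supset Y\cup\operatorname{supp}Q_0$, and in any case $\overline Z\cap S=\emptyset$. Since $b_0=0$, this proves (i) and (iii) at unit scale.

Row $0$ of $P$ is zero, so $U_0=0$ when $\zeta=0$. Therefore, outside $B_1$, the field $\nabla(\Theta_\beta+\sigma_\beta)$ is supported in $S$. Inside $B_1$, it equals $\nabla\Theta_\beta$. This gives the second claim in (ii).

*7. Step: Scaling.* For $|\xi|\le n$ and $\lambda\in\partial\pi(\xi)$, insert $\zeta$ and $I$ from Lemma 3.1. Multiply all sets by $\ell<\delta/R$ and put $\rho=\ell/10$. Replace $\sigma_\beta$ by $\sigma_\beta(x/\ell)$. Rescale the electric fields, $e_*$ and $H$ as $\ell^{-1}w(x/\ell)$, and the currents and $q_*$ as $\ell^{-2}w(x/\ell)$.

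The fields $\nabla\Theta_\beta$ and $J_\beta$ are invariant under this scaling. By (3.7),

$$\|v-\nabla\Theta[\xi]\|_2+\|H\|_2+\|\nabla\sigma_\beta\|_2\le C\ell^{1/2},\qquad\|\operatorname{curl}v\|_2\le C\ell^{-1/2}\|\nabla\vartheta_r\|_{L^2(\mathbb R^2)},$$

with $C$ independent of $\ell$, $r$, $\xi$ and $\lambda$. Choose first $\ell$ small and then, by (3.6), $r$ small. This yields (3.3) and the bound in (ii). ∎

## 4. The universal control

**4.1. The geometry.** Choose a sequence $\pi_k\in\mathcal P_k$ in which every element of $\bigcup_n\mathcal P_n$ occurs infinitely often. Starting from $\rho_0$, set $r_k=\rho_{k-1}/4$ and choose $\delta_k\in(0,r_k/2)$. Then apply Proposition 3.2 with $(n,\pi,\delta)=(k,\pi_k,\delta_k)$. We mark the resulting objects, including $\rho_k$, with the index $k$. The numbers $\delta_k$ will be fixed after Lemma 4.1. Define

$$\Omega_0=(\Omega\setminus\overline{B_{\rho_0}})\cup\bigcup_{k\ge1}(Z_k\cap B_{r_k}),\qquad\Omega_+=\Omega\setminus\overline{\Omega_0},$$

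and let $V_{\min},V_{\max},W$ be given by (2.3).

In $\{r_{k+1}\le|x|<r_k\}$, the set $\Omega_0$ coincides with $Z_k$. In $A(\delta_k,r_k)$, it coincides with $K^k$. Away from $0$, the boundary of $\Omega_+$ is locally a Lipschitz graph. In particular, $\Omega_0\cup\Omega_+$ has full measure in $\Omega$. A partition of unity, translation and mollification also give

$$v\in V_{\max},\quad v=0\text{ near }0\qquad\Longrightarrow\qquad v\in V_{\min}.\tag{4.1}$$

For $\beta\ge1$, define $v_\beta\in V$ and $\Lambda_\beta\in V^*$ by

$$v_\beta=\nabla\Big(\chi_{r_\beta}\Theta_\beta+\sum_{k\ge\beta}\sigma_\beta^k\Big),\qquad\Lambda_\beta(v)=(\chi_rH_\beta,\operatorname{curl}v)_2-(\nabla\chi_r\times H_\beta,v)_2\quad\text{with }r=r_\beta/2.\tag{4.2}$$

The series converges because $\delta_{k+1}\le\delta_k/4$. By Proposition 3.2(ii), $v_\beta$ is smooth away from $0$ and vanishes near $\overline{\Omega_0}\setminus\{0\}$. In particular, $v_\beta\in V_{\max}$.

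For smooth $v$, we have $\Lambda_\beta(v)=\int\chi_{r_\beta/2}J_\beta\cdot v\,dx$. Hence $\Lambda_\beta$ vanishes on $V_{\min}$. For $v\in V_{\max}$, any radius $r\le r_\beta/2$ may be used in (4.2), since the difference of two such expressions is the integral of $v$ against a field in $C_c^\infty(\Omega_0)$. Applying (3.1) in a shell contained in $A(\delta_k,r_k)$ with $k$ large, we obtain

$$\Lambda_\beta(v_{\beta'})=1\ \text{ if }\beta=\beta',\qquad\Lambda_\beta(v_{\beta'})=0\ \text{ otherwise}.\tag{4.3}$$

**Lemma 4.1.** *There are constants $C$ and $M_k\ge1$, independent of the choice of the $\delta_l$ and of the circuits, such that for $v\in V_{\max}$ and $\delta_k\le r\le r_k/2$,*

$$\operatorname{dist}_V\Big(v-\sum_{\beta=1}^k\Lambda_\beta(v)v_\beta,\ V_{\min}\Big)\le C\|v\|_{\operatorname{curl},B_{2r}}+M_k\Big(\|v\|_{\operatorname{curl},A(r,2r)}+r^{1/2}\|v\|_{\operatorname{curl},\Omega}\Big).$$

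*Proof.* Write $v=\nabla\phi+w$ in $A(r,2r)$ as in Lemma 6.1, with constants $c=(c_1,\dots,c_k)$. Below, $C_k$ depends only on $k$, the terminals and the coefficients. The norms $\|\chi_rH_\beta\|_2$ and $\|\nabla\chi_r\times H_\beta\|_2$ scale like $r^{1/2}$ and $r^{-1/2}$. Thus (4.2), (3.1) and Lemma 6.1 give

$$|\Lambda_\beta(v)-c_\beta|\le C_kr^{1/2}\|\operatorname{curl}v\|_2,\qquad1\le\beta\le k.\tag{4.4}$$

Set $y=v-\sum_\beta c_\beta v_\beta$ and $\tilde\phi=\phi-\Theta[c]$. In the shell, $y=\nabla\tilde\phi+w$, and $\tilde\phi$ vanishes on $K^k$. By (4.1), the field $y_0=(1-\chi_r)y-\tilde\phi\nabla\chi_r$ belongs to $V_{\min}$. Moreover,

$$y-y_0=\chi_ry+\tilde\phi\nabla\chi_r,\qquad\operatorname{curl}(y-y_0)=\chi_r\operatorname{curl}v+\nabla\chi_r\times w .$$

Since $\delta_k\le r\le1$, we have $\|v_\beta\|_{L^2(B_{2r})}\le C_kr^{1/2}+2\delta_k\le C_kr^{1/2}$. Lemma 6.1 now yields

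$$\|y-y_0\|_V\le C\|v\|_{\operatorname{curl},B_{2r}}+C_k\|v\|_{\operatorname{curl},A(r,2r)} .$$

Combining this with (4.4) and $\|v_\beta\|_V\le C_k$ proves the claim. ∎

We now fix $\delta_k$ so small that $A(\delta_k,\min\{r_k,(kM_k)^{-2}\})$ contains at least $(kM_k)^2$ disjoint shells $A(r,2r)$.

**Lemma 4.2.** *For every $v\in V_{\max}$,*

$$\operatorname{dist}_V\Big(v-\sum_{\beta=1}^k\Lambda_\beta(v)v_\beta,\ V_{\min}\Big)\to0\qquad\text{as }k\to\infty .$$

*The space $W$ is infinite-dimensional, and the functionals $\Lambda_\beta|_W$ span a dense subspace of $W^*$.*

*Proof.* On one of the disjoint shells, the norm of $v$ is at most $\|v\|_{\operatorname{curl},\Omega}/(kM_k)$. Lemma 4.1 therefore bounds the distance by

$$C\|v\|_{\operatorname{curl},B_{r_k}}+\frac2k\|v\|_{\operatorname{curl},\Omega},$$

which tends to zero. In particular, an element of $W$ annihilated by all $\Lambda_\beta$ lies in $V_{\min}$ and is thus zero. This proves the density. By (4.3), the vectors $P_Wv_\beta$ are linearly independent. ∎

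**4.2. The control.** The open sets

$$\Omega_+^k=\Omega_+\setminus(Y_*^k\cup\overline{B_{\rho_k}}),\qquad\Omega_0^k=\Omega_0\setminus(X_*^k\cup\overline{B_{\rho_k}})$$

increase with $k$ and exhaust $\Omega_+$ and $\Omega_0$.

Let $|\xi|\le k$ and $\lambda\in\partial\pi_k(\xi)$. Take the fields $v'$ and $J'$ of the $k$-th circuit in $B_{\delta_k}$. Continue them outside this ball by $\sum_\beta\xi_\beta v_\beta$ and $-\sum_\beta\lambda_\beta\chi_{r_\beta/2}J_\beta$, respectively. Call the resulting smooth fields $\tilde v'$ and $\tilde J'$. They are uniformly bounded in $(\xi,\lambda)$. By Proposition 3.2(iii), they are supported in fixed compact subsets of $\Omega_+^k$ and $\Omega_0^k$.

Put $\tilde v=\tilde v'+v_*$ and $\tilde J=\tilde J'+J_*$. We have

$$\tilde v-\sum_\beta\xi_\beta v_\beta=(v-\nabla\Theta[\xi])-\sum_{l\ge k}\sum_\beta\xi_\beta\nabla\sigma_\beta^l .$$

On $C_c^\infty(\Omega)$, the functional $\tilde J+\sum_\beta\lambda_\beta\Lambda_\beta$ acts as $J+J[\lambda]=\operatorname{curl}H$. Hence (3.3) gives

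$$\Big\|\tilde v-\sum_\beta\xi_\beta v_\beta\Big\|_V+\Big\|\tilde J+\sum_\beta\lambda_\beta\Lambda_\beta\Big\|_{V^*}\le C\delta_k\Big(1+\sum_\beta|\xi_\beta|\Big).\tag{4.5}$$

Choose nonnegative functions $m_k^+\in C_c^\infty(\Omega_+^k)$ and $m_k^0\in C_c^\infty(\Omega_0^k)$ with $m_k^+\ge|\tilde v'|$ and $m_k^0\ge|\tilde J'|$ for all these $(\xi,\lambda)$. We also require each function to be positive at all points whose distance from the complement of its domain is at least $1/k$. Set

$$e^k=e_*^k+m_k^+\mathbf 1,\qquad q^k=q_*^k+m_k^0\mathbf 1 .$$

These fields are supported in $\Omega_+^{k+1}$ and $\Omega_0^{k+1}$, respectively. Let $q^0=j_cm\mathbf 1$, where $m:\mathbb R^3\to[0,1]$ is smooth, vanishes exactly on $\overline{B_{\rho_0}}$, and equals $1$ near $\partial\Omega$.

Starting from $t_0=1$, choose $0<t_k\le t_{k-1}/2$ such that

$$t_k\Big(\|e^k\|_{C^k}+\|q^k\|_{C^k}+\sup_{\xi,\lambda}\|\tilde J\|_\infty\Big)\le2^{-k}\min\{t_{k-1},\,j_c/2\}.\tag{4.6}$$

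We finally define

$$\bar e=\sum_{k\ge1}t_ke^k,\qquad\bar j=j_c\mathbf 1-q^0-\sum_{k\ge1}t_kq^k,\qquad\bar u=(\epsilon\bar e+\bar j,\ \operatorname{curl}\bar e).\tag{4.7}$$

By (4.6), $\bar e$ and $\bar j$ belong to $C_c^\infty(\Omega;\mathbb R^3)$. For $i=1,2,3$, they satisfy

$$\bar e_i>0,\ \ \bar j_i=j_c\ \text{ in }\Omega_+,\qquad\bar e_i=0,\ \ |\bar j_i|<j_c\ \text{ in }\Omega_0.\tag{4.8}$$

Thus $\mathcal S(\bar u)=(\bar e,0)$, and strict complementarity holds almost everywhere.

The next lemma shows that the step size $t_k$ selects the $k$-th circuit.

**Lemma 4.3.** *Let $\pi\in\mathcal P_n$, $\xi\in\mathbb R^n$ and $\lambda\in\partial\pi(\xi)$. Let $w\in C_c^\infty(\Omega_+;\mathbb R^3)$ and $J_0\in C_c^\infty(\Omega_0;\mathbb R^3)$. Set*

$$v=w+\sum_{\beta=1}^n\xi_\beta v_\beta,\qquad z=v+\mathcal R\Big(\sum_{\beta=1}^n\lambda_\beta\Lambda_\beta-J_0\Big).$$

*Then $D_{t_k}(z)\to v$ as $k\to\infty$ along the indices with $\pi_k=\pi$.*

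*Proof.* Let $k$ be such an index, sufficiently large. Extend $\xi$ and $\lambda$ by zeros, and take the associated fields $\tilde v$ and $\tilde J$. Consider

$$e=\sum_{l=1}^kt_le^l+t_k(\tilde v+w),\qquad q=q^0+\sum_{l=1}^kt_lq^l+t_k(\tilde J+J_0).$$

We write $e=e'+t_k(e_*^k+v_*)$ and $q=q'+t_k(q_*^k+J_*)$, where

$$e'=\Big(\sum_{l=1}^{k-1}t_le^l+t_kw\Big)+t_k(m_k^+\mathbf 1+\tilde v'),\qquad q'=\Big(q^0+\sum_{l=1}^{k-1}t_lq^l+t_kJ_0\Big)+t_k(m_k^0\mathbf 1+\tilde J').$$

From some index on, the partial sums in the first brackets have positive lower bounds on the supports of $w$ and $J_0$. Hence these brackets are nonnegative for large $k$. The second brackets are nonnegative by the choice of $m_k^+$ and $m_k^0$.

The field $e'$ vanishes outside $\Omega_+^k$, which is disjoint from $\Omega_0$ and $Y_*^k$. The field $q'$ vanishes outside $\Omega_0^k$, which is disjoint from $X_*^k$. Together with Proposition 3.2(iv), this shows that $(e,q)$ is complementary. By (4.6), $q\le2j_c\mathbf 1$ for large $k$. So (2.2) applies.

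Again by (4.6), the omitted tails of the series in (4.7) have $C^1$-norm at most $2^{-k}t_k$. Therefore (2.2) reads

$$D_{t_k}\big(\tilde v+w-\mathcal R(\tilde J+J_0)+O(2^{-k})\big)=\tilde v+w+O(2^{-k}),$$

with errors measured in $V$. The claim follows from (4.5), since $D_{t_k}$ is nonexpansive. ∎

**4.3. Characterization of the tangent maps.** We can now answer the question raised in the introduction.

**Theorem 4.4.** *Let Assumption 1.1 hold, and let $\bar u$ be the control (4.7). It is strictly complementary in the sense of (4.8), and it belongs to $C_c^\infty(\Omega;\mathbb R^6)$ if $\epsilon$ is smooth. The space $W$ in (2.3) is infinite-dimensional. For a map $T:V\to V$, the following are equivalent:*

*(a) $T$ is a tangent map at $\bar u$.*

*(b) $T$ is a weak tangent map at $\bar u$.*

*(c) $T=P_{V_{\min}}+\operatorname{prox}_\psi\circ P_W$ for a convex, lower semicontinuous function $\psi:W\to[0,\infty]$ with $\psi(0)=0$.*

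*Proof.* The statements about $\bar u$ and $W$ were shown above. Clearly (a) implies (b), and (b) implies (c) by Lemma 2.3. We prove that (c) implies (a) in two steps.

*1. Step: Polyhedral functions.* Let $\pi\in\mathcal P_n$. Define $\Pi(v)=\pi(\Lambda_1v,\dots,\Lambda_nv)$ for $v\in V_{\max}$, and $\Pi(v)=\infty$ otherwise. Since $\Pi$ is invariant under translations by $V_{\min}$,

$$\operatorname{prox}_\Pi=P_{V_{\min}}+\operatorname{prox}_{\Pi|_W}\circ P_W .$$

By the sum and chain rules, $v=\operatorname{prox}_\Pi(z)$ holds if and only if $v\in V_{\max}$ and

$$z=v+\mathcal R\sum_{\beta=1}^n\lambda_\beta\Lambda_\beta+z_1\quad\text{for some }\lambda\in\partial\pi(\Lambda_1v,\dots,\Lambda_nv),\ z_1\in V_{\max}^\perp.\tag{4.9}$$

By Lemma 4.2, we can approximate $v$ by fields $w+\sum_{\beta\le n'}\Lambda_\beta(v)v_\beta$ with $n'\ge n$ and $w\in C_c^\infty(\Omega_+)$. By (4.3), these fields have the same values of $\Lambda_1,\dots,\Lambda_n$ as $v$. We can also approximate $z_1$ by $-\mathcal RJ_0$ with $J_0\in C_c^\infty(\Omega_0)$. Keeping $\lambda$ fixed preserves (4.9).

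Lemma 4.3, applied with $\pi\in\mathcal P_{n'}$, thus gives $D_{t_k}(z)\to\operatorname{prox}_\Pi(z)$ for a dense set of $z$, along the indices with $\pi_k=\pi$. All these maps are nonexpansive, so the convergence holds for every $z\in V$. Hence (a) holds for $\psi=\Pi|_W$.

*2. Step: General functions.* Recall that the set of tangent maps is closed under pointwise norm limits of sequences. Consider first

$$\psi=\max\{0,\ l_1-b_1,\dots,l_m-b_m\},\qquad l_p\in W^*,\quad b_p\ge0.\tag{4.10}$$

By Lemma 4.2, each $l_p$ is a norm limit of rational combinations of the $\Lambda_\beta|_W$. So $\psi$ is a limit of functions from the first step, uniformly on bounded sets. By (F2), (a) holds for $\psi$.

Finally, let $\psi$ be any function as in (c). Since $W$ is separable, $\psi$ is the supremum of countably many continuous affine minorants. Each of them is nonpositive at $0$, and $0$ is a minorant as well. Thus $\psi$ is an increasing limit of functions of the form (4.10). Another application of (F2) completes the proof. ∎

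**Remark 4.5.** Every separable Hilbert space is isometric to a closed subspace of $W$, and $\psi$ may be set to $\infty$ outside that subspace. This justifies the statement on symmetric coercive VIs in the introduction. The tangent maps need not be positively homogeneous.

**Remark 4.6.** The proof uses the componentwise law in (1.1), and we make no claim for the Euclidean law. The control $\bar u$ is also exceptional, since a Lipschitz map between separable Hilbert spaces is Gâteaux differentiable on a dense set [15]. Theorem 4.4 shows that smoothness and strict complementarity do not rule out such exceptional controls.

## 5. Application to optimal control

Throughout this section, Assumption 1.1 holds and $\bar u$ is the control (4.7). We first consider a single direction.

**Corollary 5.1.** *Let $\dot u\in L^2(\Omega;\mathbb R^6)$, $z=L\dot u$ and $w=P_Wz$. As $t\searrow0$, the weak and the strong accumulation points of $D_t(z)$ both form the ball*

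$$P_{V_{\min}}z+\big\{y\in W:\ \|y-\tfrac12w\|_V\le\tfrac12\|w\|_V\big\}.$$

*Hence $\mathcal S$ has a weak or strong directional derivative at $\bar u$ in direction $\dot u$ if and only if $P_WL\dot u=0$. These directions form a closed subspace of infinite codimension.*

*Proof.* Every weak accumulation point is the value of a weak tangent map. By Theorem 4.4, it equals $P_{V_{\min}}z+y$ with $y=\operatorname{prox}_\psi(w)$. By (F1), $(y,w-y)_V\ge0$, which describes the stated ball.

Conversely, let $y\in W$ satisfy this inequality and set $\psi=\max\{0,(w-y,\cdot)_V\}$. Then $w-y\in\partial\psi(y)$, that is, $y=\operatorname{prox}_\psi(w)$. By Theorem 4.4, $P_{V_{\min}}z+y$ is a strong accumulation point.

If $w=0$, Theorem 4.4(c) also gives $\|D_t(z)-P_{V_{\min}}z\|_V\to0$. Indeed, weak convergence to $P_{V_{\min}}z$ holds by the first part. Moreover, $D_t(z_0+z_1)=z_0$ for small $t$ whenever $z_0\in C_c^\infty(\Omega_+)$ and $z_1\in\mathcal RC_c^\infty(\Omega_0)$, and such sums are dense in $W^\perp$. The remaining claims follow from (2.1) and the surjectivity of $L$. ∎

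In particular, the derivative fails to exist in some directions from $C_c^\infty(\Omega;\mathbb R^6)$.

We now turn to optimality conditions. Let

$$B(e,h)=(\epsilon e-\operatorname{curl}h,\ \mu h+\operatorname{curl}e)$$

on $H_0(\operatorname{curl})\times H(\operatorname{curl})$. For an objective $\mathcal J(y,u)$, the strong stationarity system of [3, Theorem 2.12] reads

$$\partial_y\mathcal J-B^*p+\boldsymbol\mu=0,\qquad p+\partial_u\mathcal J=0,\qquad p\in\mathcal Q(\bar u),\qquad\boldsymbol\mu\in\mathcal C(\bar u).\tag{5.1}$$

By (4.8), the two cones from [3] are subspaces in our case. The set $\mathcal Q(\bar u)$ consists of the fields whose first three components vanish in $\Omega_0$, and $\mathcal C(\bar u)$ is its $L^2$-orthogonal complement. For a bounded operator, (5.1) is equivalent to the nonnegativity of all directional derivatives of the reduced objective. This equivalence fails for the Maxwell operator.

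**Corollary 5.2.** *There is a continuous linear objective $\mathcal J$ such that (5.1) holds at $\bar u$ with $p$ in the domain of $B^*$ and $\boldsymbol\mu=0$, while*

$$\liminf_{t\searrow0}\frac{\mathcal J(\mathcal S(\bar u+t\dot u),\bar u+t\dot u)-\mathcal J(\mathcal S(\bar u),\bar u)}{t}<0$$

*for some $\dot u\in C_c^\infty(\Omega;\mathbb R^6)$.*

*Proof.* Take $w\in W\setminus\{0\}$ and $p=(w,0)$. Then $p\in\mathcal Q(\bar u)$ and $B^*p=(\epsilon w,-\operatorname{curl}w)$. The objective $\mathcal J(y,u)=(B^*p,y)_2-(p,u)_2$ satisfies (5.1) with $\boldsymbol\mu=0$.

Let $\dot u=(\epsilon w,\operatorname{curl}w)$, so that $L\dot u=w$. By Corollary 5.1, $D_t(w)\to0$ along some null sequence. Along this sequence, (2.1) shows that the difference quotient of the objective tends to

$$-(\operatorname{curl}w,\mu^{-1}\operatorname{curl}w)_2-(w,\epsilon w)_2=-\|w\|_V^2<0 .$$

The reduced objective is Lipschitz continuous. Hence the strict inequality persists for a nearby smooth direction with compact support. ∎

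## 6. Appendix

**Lemma 6.1.** *Let $0<r\le1$ and $A=A(r,2r)$. Let $v\in H(\operatorname{curl};A)$ vanish on $K^k\cap A$. Then $v=\nabla\phi+w$, where $\phi\in H^1(A)$ equals a constant $c_\beta$ on $K_\beta\cap A$ for $0\le\beta\le k$, and $c_0=0$. Moreover,*

$$\|w\|_{L^2(A)}\le C_kr\|\operatorname{curl}v\|_{L^2(A)},\qquad r^{-1}\|\phi\|_{L^2(A)}+r^{1/2}\sum_\beta|c_\beta|\le C_k\|v\|_{\operatorname{curl},A},$$

*with $C_k$ independent of $r$ and $v$.*

*Proof.* By scaling, it suffices to consider $r=1$. Let $\nabla\phi_1$ be the $L^2$-projection of $v$ onto the gradients, with $\phi_1$ of mean zero. The field $w_1=v-\nabla\phi_1$ is divergence-free and has vanishing normal trace. Since $A$ is smooth and simply connected, $\|w_1\|_2\le C\|\operatorname{curl}v\|_2$; see [1, Corollary 3.16].

On the Lipschitz domain $K_\beta\cap A$, we have $\nabla\phi_1=-w_1$. Let $\tilde c_\beta$ be the mean of $\phi_1$ over this domain. Poincaré's inequality and a bounded extension operator give $\zeta_\beta\in H^1(A)$ with

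$$\zeta_\beta=\phi_1-\tilde c_\beta\ \text{ on }K_\beta\cap A,\qquad\|\zeta_\beta\|_{H^1(A)}\le C_k\|\operatorname{curl}v\|_2 .$$

Then $\phi=\phi_1-\tilde c_0-\sum_{\beta=0}^k\Theta_\beta\zeta_\beta$, $c_\beta=\tilde c_\beta-\tilde c_0$ and $w=v-\nabla\phi$ have the required properties. ∎

## REFERENCES

[1] C. Amrouche, C. Bernardi, M. Dauge, and V. Girault. Vector potentials in three-dimensional non-smooth domains. *Math. Methods Appl. Sci.*, 21:823–864, 1998.

[2] H. Attouch. *Variational Convergence for Functions and Operators.* Pitman, Boston, 1984.

[3] L. Betz and I. Yousept. Optimal control of elliptic variational inequalities with bounded and unbounded operators. Preprint SPP1962-068, 2018.

[4] M. Brokate and C. Christof. Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets. arXiv:2503.17740, 2025.

[5] M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.*, 170:211–245, 2003.

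[6] J. Cheeger. On the spectral geometry of spaces with cone-like singularities. *Proc. Natl. Acad. Sci. USA*, 76:2103–2106, 1979.

[7] C. Christof and C. Meyer. Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind. *Set-Valued Var. Anal.*, 27:469–502, 2019.

[8] C. Christof and G. Wachsmuth. On the non-polyhedricity of sets with upper and lower bounds in dual spaces. arXiv:1711.02588, 2017.

[9] C. Christof and G. Wachsmuth. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. arXiv:1711.02720, 2017.

[10] J. C. De los Reyes and C. Meyer. Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind. *J. Optim. Theory Appl.*, 168:375–409, 2016.

[11] J. B. Dennis. *Mathematical Programming and Electrical Networks.* Technology Press of MIT and Wiley, 1959.

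[12] C. N. Do. Generalized second-order derivatives of convex functions in reflexive Banach spaces. *Trans. Amer. Math. Soc.*, 334:281–301, 1992.

[13] G. P. Galdi. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations.* 2nd ed., Springer, New York, 2011.

[14] J. B. Kruskal. Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping. *Proc. Amer. Math. Soc.*, 23:697–703, 1969.

[15] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.

[16] G. W. Milton and P. Seppecher. Electromagnetic circuits. arXiv:0805.1079, 2008.

[17] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

[18] T. O'Neil. A measure with a large set of tangent measures. *Proc. Amer. Math. Soc.*, 123:2217–2220, 1995.

[19] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17:497–510, 1966.

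[20] A. Shapiro. Directionally nondifferentiable metric projection. *J. Optim. Theory Appl.*, 81:203–204, 1994.
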